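# THE MEAN VALUE THEOREM FOR VARIATIONAL SUBDIFFERENTIALS: COUNTEREXAMPLES AND A DENTABILITY CRITERION

Claude

*Autonomous unpublished manuscript*

J.-P. Penot asked whether the nonsmooth mean value theorem holds for every local subdifferential which has a dense domain and obeys three rules: consistency with convex analysis, Fermat's rule and the sum rule with linear forms. We show that it does not, even for subdifferentials which are variational (i.e. compatible with Ekeland's principle) and lie between those of Fréchet and Clarke. We then determine the Banach spaces $X$ on which every local variational subdifferential obeying these rules satisfies the theorem. The condition is that, for each unit vector $v$, every nonempty bounded subset of $X^*$ has weak\* slices of arbitrarily small radius for the sublinear function $k\mapsto\|k\|-\langle k,v\rangle$. It holds in $\ell_1$ and for locally uniformly rotund norms. It fails in $L_1[0,1]$, in $C[0,1]$ and for every equivalent norm on $\ell_\infty$. It holds for all equivalent norms exactly when $X$ is an Asplund space.

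*Keywords:* Asplund space, Daugavet property, dentability, mean value theorem, reliable subdifferential, slope, variational subdifferential.

*AMS subject classification:* 49J52, 46B20, 46B22

## 1 Introduction

The mean value theorem is the usual way of turning information about a derivative into information about a function. We study how far its hypotheses can be weakened when the derivative is replaced by an abstract subdifferential.

Penot's survey [17] uses two properties of subdifferentials. A *reliable* subdifferential satisfies a fuzzy sum rule. A *variational* subdifferential merely provides small subgradients near approximate minimizers. The second property is the weaker one [17, Lemma 3.3], and it suffices for the main growth estimate [17, Theorem 9.1]. The mean value theorem [17, Theorem 3.4], however, assumes reliability. Just before stating it, Penot asks whether it follows from locality, density of the domain of subdifferentiability and the rules (S1)–(S3) recalled below. A local variational subdifferential has a dense domain, so one may also ask the question under this stronger assumption.

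The following observation suggests why the norm should matter. In a Hilbert space, if $v$ is a unit vector and $N$ is large, the directions of fastest descent of a Lipschitzian function perturbed by $-N\langle v,\cdot\rangle$ are close to $v$. Thus estimates of norms, applied to all linear perturbations, carry directional information. In $L_1[0,1]$, by contrast, the function $-\|\cdot\|-x^*$ decreases at rate $1+\|x^*\|$ at every point, whatever the linear form $x^*$ is.

Our first purpose is to answer Penot's question in the negative. We construct a local variational subdifferential, defined on all Banach spaces, which satisfies (S1)–(S3) and lies between the Fréchet and Clarke subdifferentials. On $L_1[0,1]$ and on $C[0,1]$ it assigns no subgradient other than $0$ to a nonconstant Lipschitzian function (Theorem 3.2).

Our main result, Theorem 4.2, says exactly when "reliable" can be replaced by "variational" in [17, Theorem 3.4], for the class of all lower semicontinuous functions. The criterion is a directional form of the weak\* dentability which characterizes Asplund spaces [15], and it is strictly weaker than the Asplund property. We also show that local variational subdifferentials satisfying (S1)–(S3) are all reliable only in Asplund spaces (Proposition 7.5). Hence, in $\ell_1$ for instance, we obtain the mean value theorem for subdifferentials which are not reliable.

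The approximate mean value theorem is due to Zagrodny [21]. Its abstract versions [1], [16], [20] rely on a rule at the minimizers of $f+g$ for suitable nonlinear functions $g$. The multidirectional mean value inequality is even equivalent to a fuzzy sum rule [10], [22]. The closest earlier work we know is that of Jules and Lassonde [11], who relate dense subdifferentiability to fuzzy calculus under axioms going beyond (S1)–(S3). In Asplund spaces our positive result follows readily from the theorem for Fréchet subgradients [14]. What is new is its extension to other spaces and the necessity of the criterion.

Section 2 contains the definitions and section 3 the first counterexamples. The criterion is stated in section 4. Its sufficiency is proved in section 5 and its necessity in section 6. Section 7 deals with classical spaces, renormings and reliability.

## 2 Subdifferentials and slopes

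Throughout, $X$ is a nonzero real Banach space and $B^*$ is the closed unit ball of $X^*$. The closed and open balls of $X$ are $B(x,r)$ and $U(x,r)$. Functions take their values in $\mathbb R\cup\{\infty\}$, and $x_n\to_f x$ means that $x_n\to x$ and $f(x_n)\to f(x)$.

A *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each lower semicontinuous (l.s.c.) function $f$ on $X$ and each $x\in\operatorname{dom}f$. We use the terminology of [17, section 3]. The subdifferential is *local* if $\partial f(x)$ depends only on the germ of $f$ at $x$. It is *significant* if $\{x:\partial f(x)\ne\emptyset\}$ is dense in $\operatorname{dom}f$ for each $f$. The three rules are:

(S1) for convex $f$, $\partial f$ is the subdifferential of convex analysis;

(S2) $0\in\partial f(x)$ at each local minimizer $x$ of $f$;

(S3) $\partial(f+x^*)(x)=\partial f(x)+x^*$ for each $x^*\in X^*$.

**Definition 2.1** *A subdifferential is variational if, whenever $f$ is bounded below, $\alpha,\varepsilon,\lambda,\rho>0$, $\varepsilon<\lambda\rho$ and $f(x)\le\inf f+\varepsilon$, there are $w\in B(x,\rho)$ and $w^*\in\partial f(w)$ with $\|w^*\|\le\lambda$ and $f(w)\le f(x)+\alpha$. We call it admissible if it is local, variational and satisfies (S1)–(S3).*

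Given a unit vector $v$, we say that $\partial$ has the *mean value property in the direction $v$* if the following holds. For each l.s.c. function $f$ finite at $a$ and at $b=a+Tv$, with $T>0$, there are $c\in[a,b[$, $c_n\to_f c$ and $c_n^*\in\partial f(c_n)$ such that
$$\liminf_n\,\langle c_n^*,b-a\rangle\ge f(b)-f(a).\tag{1}$$
The conclusion of [17, Theorem 3.4] is this property for all $v$.

The *slope* of $f$ at $x\in\operatorname{dom}f$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|y-x\|}.$$
The next two lemmas are of a familiar kind (compare [2]).

**Lemma 2.2** *Let $f$ be l.s.c. on $B(x,t)$ and finite at $x$, with $f(x)-\inf_{B(x,t)}f<Rt$. Then some $y\in U(x,t)$ satisfies $f(y)\le f(x)$ and $|\nabla f|(y)\le R$.*

Proof. Ekeland's principle [6] gives a point $y$ which minimizes $f+R\|\cdot-y\|$ on $B(x,t)$ and satisfies $f(y)+R\|y-x\|\le f(x)$. This inequality forces $\|y-x\|<t$. □

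**Lemma 2.3** *A local subdifferential is variational iff the following holds for each $f$ and each $x\in\operatorname{dom}f$:*

(V) *for all $R>|\nabla f|(x)$ and $\eta>0$ there are $w\in B(x,\eta)$ and $w^*\in\partial f(w)$ with $|f(w)-f(x)|\le\eta$ and $\|w^*\|\le R$.*

Proof. Suppose $\partial$ is variational. Take $R'\in\,]|\nabla f|(x),R[$ and $t>0$ so small that $\max(t,R't)\le\eta$ and $f\ge f(x)-R't$ on $B(x,t)$. Apply Definition 2.1 to the function equal to $f$ on $B(x,t)$ and to $\infty$ elsewhere, with $\varepsilon=R't$, $\lambda=R$, $\alpha=\eta$ and $R't/R<\rho<t$. Since $w\in U(x,t)$, locality yields (V).

Conversely, given the data of Definition 2.1, choose $R<\lambda$ with $\varepsilon<R\rho$. Lemma 2.2 gives $y\in U(x,\rho)$ with $f(y)\le f(x)$ and $|\nabla f|(y)<\lambda$. It remains to apply (V) at $y$. □

By Lemma 2.2 the points of finite slope are dense in $\operatorname{dom}f$. Hence admissible subdifferentials are significant.

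The Fréchet subdifferential is $\partial^-f(x):=\{x^*:|\nabla(f-x^*)|(x)=0\}$. We denote by $\partial^\uparrow$ the Clarke–Rockafellar subdifferential and use the following facts [4], [19]. Both are local, both satisfy (S1), and $\partial^-\subset\partial^\uparrow$. Both satisfy
$$\partial(f+\varphi)(x)=\partial f(x)+\varphi'(x)\qquad\text{for }\varphi\text{ of class }C^1.\tag{2}$$
The sum rule for $\partial^\uparrow$ with a Lipschitzian term gives
$$|\nabla f|(x)<R\ \Longrightarrow\ \partial^\uparrow f(x)\cap RB^*\ne\emptyset.\tag{3}$$
For continuous $f$, the set $\partial^\uparrow f(x)$ consists of the $x^*$ majorized by
$$f^\uparrow(x,u):=\sup_{\gamma>0}\ \limsup_{y\to x,\ t\searrow0}\ \inf_{u'\in B(u,\gamma)}\frac{f(y+tu')-f(y)}{t}.$$
We call $\partial$ *intermediate* if $\partial^-\subset\partial\subset\partial^\uparrow$. Such a subdifferential satisfies (S1) and (S2).

The directional information contained in slopes is measured by a Legendre–Fenchel transform.

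**Definition 2.4** *For $\|v\|\le1$ and $x\in\operatorname{dom}f$, set*
$$D_vf(x):=\sup_{x^*\in X^*}\big(\langle x^*,v\rangle-|\nabla(f-x^*)|(x)\big).$$

The following properties are immediate.

(D1) If $\varphi$ is Fréchet differentiable at $x$, then $D_v(f+\varphi)(x)=D_vf(x)+\langle\varphi'(x),v\rangle$.

(D2) If $g\le f$ near $x$ and $g(x)=f(x)$, then $D_vg(x)\le D_vf(x)$.

(D3) $D_v$ vanishes on constant functions, and $\langle x^*,v\rangle\le D_vf(x)$ for each $x^*\in\partial^-f(x)$.

## 3 Two counterexamples

Let $\theta:\mathbb R\to\mathbb R$ be a Pompeiu function [18]: it is strictly increasing and everywhere differentiable, $0\le\theta'\le1$, and $\theta'$ vanishes on a dense set. We first show that significance alone is insufficient already in the plane.

**Proposition 3.1** *If $\dim X\ge2$, there is a local and significant subdifferential, contained in $\partial^\uparrow$, which satisfies (S1)–(S3) and fails the mean value property in some direction.*

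Proof. Take linearly independent $k_1,k_2\in X^*$ and set $F(x):=\theta(\langle k_1,x\rangle)-\langle k_2,x\rangle^2$. If $f-F$ is a continuous affine function near $x$, let $\partial f(x)$ be $\{f'(x)\}$ when $\theta'(\langle k_1,x\rangle)=0$, and empty otherwise. In all other cases let $\partial f(x):=\partial^\uparrow f(x)$.

Locality, significance and (S3) are clear. Since $F$ is strictly concave along the lines of a fixed direction, the first case never occurs for a convex $f$ or at a local minimizer. Thus (S1) and (S2) hold. If $\langle k_1,b\rangle=1$ and $\langle k_2,b\rangle=0$, all subgradients of $F$ vanish on $b$, whereas $F(b)>F(0)$. □

The second example satisfies much stronger requirements. Recall that $X$ has the *Daugavet property* iff, for all $x\in X$, $x^*\in X^*$ and $t,\gamma>0$, there is a unit vector $z$ with
$$\langle x^*,z\rangle>\|x^*\|-\gamma,\qquad\|x+tz\|>\|x\|+t-\gamma.\tag{4}$$
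The spaces $L_1[0,1]$ and $C[0,1]$ have this property; see [12].

**Theorem 3.2** *There is an admissible and intermediate subdifferential $\partial$, defined on every Banach space and satisfying (2), with the following property. On each space with the Daugavet property, the nonconstant Lipschitzian function $f:=-\theta(\|\cdot\|)$ satisfies $\partial f(x)\subset\{0\}$ for all $x$. On such a space $\partial$ fails the mean value property in every direction.*

Proof. For an l.s.c. function $g$, let $O_g$ be the largest open set such that $\partial^-$ satisfies (V) for $g-x^*$ at $y$, for all $y\in O_g\cap\operatorname{dom}g$ and all $x^*\in X^*$. Set
$$\partial g(x):=\partial^-g(x)\ \text{ if }x\in O_g,\qquad\partial g(x):=\partial^\uparrow g(x)\ \text{ otherwise}.$$
This subdifferential is local and intermediate. Condition (V) holds on $O_g$ by definition, and elsewhere by (3). If $\varphi$ is of class $C^1$, then $g+\varphi-x^*$ and $g+\varphi'(y)-x^*$ have the same slope at $y$. As $\varphi'$ is continuous and $\partial^-$ satisfies (2), we get $O_{g+\varphi}=O_g$. Hence $\partial$ satisfies (2) and is admissible.

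Now suppose (4) holds, fix $x$ and put $s:=\theta'(\|x\|)$. Uniformly for unit vectors $z$,
$$(f-x^*)(x)-(f-x^*)(x+tz)=s(\|x+tz\|-\|x\|)+t\langle x^*,z\rangle+o(t).$$
Using (4) with $\gamma=t^2$, we obtain
$$|\nabla(f-x^*)|(x)=\theta'(\|x\|)+\|x^*\|.\tag{5}$$
Thus $\partial^-f(w)=\{0\}$ on the dense set where $\theta'(\|w\|)=0$, and $\partial^-f(w)=\emptyset$ elsewhere. On that dense set $-x^*\in\partial^-(f-x^*)(w)$, and by (5) its norm does not exceed the slope of $f-x^*$ at any point. Therefore $O_f=X$ and $\partial f=\partial^-f$. Finally, $f(0)>f(-v)$ for every unit vector $v$, which contradicts (1). □

## 4 Dentability in a direction

For a nonempty bounded set $K\subset X^*$, let $\sigma_K(x):=\sup_{k\in K}\langle k,x\rangle$. The *slices* of $K$ are the sets
$$S(K,x,\eta):=\{k\in K:\langle k,x\rangle>\sigma_K(x)-\eta\},\qquad x\in X,\ \eta>0.$$
For $\|v\|\le1$, the function $q_v(k):=\|k\|-\langle k,v\rangle$ is nonnegative, sublinear and Lipschitzian on $X^*$.

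**Definition 4.1** *The $v$-radius of a nonempty bounded set $S\subset X^*$ is*
$$r_v(S):=\inf_{z^*\in X^*}\ \sup_{k\in S}\,q_v(k-z^*).$$
*The space $X^*$ is $v$-dentable if each of its nonempty bounded subsets has slices of arbitrarily small $v$-radius.*

For $v=0$ this is the Chebyshev radius, so $X^*$ is $0$-dentable iff $X$ is an Asplund space [15]. For a unit vector $v$, a set of small $v$-radius may have a large diameter: it may be a shallow cap of a very large ball. In this respect the notion is akin to the ball separation properties studied in [9].

**Theorem 4.2** *For a unit vector $v$ of a Banach space $X$, the following assertions are equivalent:*

*(a) $X^*$ is $v$-dentable;*

*(b) for each l.s.c. function $f$ finite at $a$ and at $b=a+Tv$, with $T>0$, there are $c\in[a,b[$ and $x_n\to_f c$ such that $\liminf_nD_vf(x_n)\ge(f(b)-f(a))/T$;*

*(c) every admissible subdifferential has the mean value property in the direction $v$;*

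*(d) every admissible and intermediate subdifferential satisfying (2) has this property for uniformly continuous functions.*

The implication (c)⇒(d) is trivial. We prove (a)⇒(b)⇒(c) in section 5 and (d)⇒(a) in section 6. First we note that the usual lifting argument applies to our notion.

**Lemma 4.3** *If $X^*$ is $v$-dentable and $Y$ is a closed subspace containing $v$, then $Y^*$ is $v$-dentable.*

Proof. Each slice of the weak\* closed convex hull of a set contains a slice of that set. So it suffices to consider a weak\* compact convex set $K\subset Y^*$.

Let $\pi:X^*\to Y^*$ be the restriction map. By the Hahn–Banach theorem and Zorn's lemma there is a minimal weak\* compact convex set $K'\subset X^*$ with $\pi(K')=K$. Let $S'$ be a slice of $K'$. By minimality, the weak\* compact convex set $\pi(K'\setminus S')$ is not all of $K$, so it misses some slice $S$ of $K$. Then $S\subset\pi(S')$. As $q_v(\pi k)\le q_v(k)$, we get $r_v(S)\le r_v(S')$. □

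## 5 The mean value theorem under dentability

In this section $\|v\|=1$, $X^*$ is $v$-dentable, and $j\in X^*$ satisfies $\|j\|=\langle j,v\rangle=1$.

Smooth penalty functions need not exist on $X$, and the next lemma provides a substitute. The use of squared distances to successively sliced sets comes from renorming theory; see [13].

**Lemma 5.1** *Let $X$ be separable, let $K\subset X^*$ be nonempty, convex and weak\* compact, and let $\delta>0$. There is a Lipschitzian convex function $G$ such that $\sigma_K-\delta\le G\le\sigma_K$ and*
$$D_v(-G)(x)\ge-\sigma_K(v)-\delta\qquad\text{for all }x\in X.$$

Proof. Starting from $K$, remove at each step a slice of $v$-radius less than $\delta$ from the remaining set, and take intersections at limit ordinals. The remaining sets are convex and weak\* compact. Since the weak\* topology of $K$ has a countable base, $K$ is exhausted after countably many steps. Thus $K$ is the union of countably many sets
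$$S_i=\{k\in K_i:\langle k,x_i\rangle>s_i\},\qquad r_v(S_i)<\delta,$$
where each $K_i\subset K$ is convex and weak\* compact. Choose weights $w_i>0$ so small that
$$\psi(k):=\sum_iw_i\big(d(k,K_i)^2+\langle k,x_i\rangle^2\big)\le\delta\qquad\text{on }K.$$
The function $\psi$ is convex and weak\* l.s.c. Set
$$G(y):=\max_{k\in K}\big(\langle k,y\rangle-\psi(k)\big),$$
and let $k_y$ be a maximizer. Clearly $G$ is convex and Lipschitzian, and $\sigma_K-\delta\le G\le\sigma_K$.

Fix $x$, and an index $i$ with $k_x\in S_i$. The number $\eta_y:=G(x)-\langle k_y,x\rangle+\psi(k_y)$ tends to $0$ as $y\to x$. Testing the maximum which defines $G(x)$ at $(k_x+k_y)/2$, and using $d(k_x,K_i)=0$, we get
$$\frac{\eta_y}2\ge\frac{\psi(k_x)+\psi(k_y)}2-\psi\Big(\frac{k_x+k_y}2\Big)\ge\frac{w_i}4\big(d(k_y,K_i)^2+\langle k_y-k_x,x_i\rangle^2\big).$$
Hence $d(k_y,K_i)\to0$ and $\langle k_y,x_i\rangle\to\langle k_x,x_i\rangle>s_i$. It follows that $d(k_y,S_i)\to0$.

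Take $z^*$ with $\sup_{k\in S_i}q_v(k-z^*)<\delta$. For $y$ near $x$ we have $q_v(k_y-z^*)<\delta$, whence
$$G(y)-G(x)-\langle z^*,y-x\rangle\le\|k_y-z^*\|\,\|y-x\|\le\big(\sigma_K(v)-\langle z^*,v\rangle+\delta\big)\|y-x\|.$$
So $|\nabla(-G+z^*)|(x)\le\sigma_K(v)-\langle z^*,v\rangle+\delta$. It remains to take $x^*=-z^*$ in Definition 2.4. □

**Proposition 5.2** *Let $g$ be bounded and l.s.c. on $U:=U(c,r)$. Suppose that, for some $\mu>0$, one has $g(c+tv)\ge g(c)+\mu t$ for $0\le t<r$. Then $D_vg(x)>0$ for some $x\in U$.*

Proof. Suppose first that $X$ is separable. The set
$$K_n:=\{k\in nB^*:\langle k,v\rangle\le0\}-\tfrac\mu2j$$
has support function $y\mapsto n\,d(y,\mathbb R_+v)-\frac\mu2\langle j,y\rangle$, whose value at $v$ is $-\mu/2$. Let $G_n$ be given by Lemma 5.1 for $K_n$ and $\delta=1/n$.

Ekeland's principle, started at $c$, yields a point $x_n$ which minimizes $g+G_n(\cdot-c)+\frac1n\|\cdot-x_n\|$ on $B(c,r/2)$ and satisfies $g(x_n)+G_n(x_n-c)\le g(c)$. Thus
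$$g(x_n)+n\,d(x_n-c,\mathbb R_+v)-\tfrac\mu2\langle j,x_n-c\rangle\le g(c)+\tfrac1n.$$
As $g$ is bounded, a subsequence of $(x_n)$ converges to some $c+tv$ with $0\le t\le r/2$. Lower semicontinuity gives $g(c+tv)\le g(c)+\mu t/2$, so $t=0$.

For large $n$ in this subsequence, $x_n$ is therefore interior to $B(c,r/2)$. Its minimality then gives, for all $x^*$,
$$|\nabla(g-x^*)|(x_n)\le|\nabla(-G_n-x^*)|(x_n-c)+\tfrac1n.$$
Consequently $D_vg(x_n)\ge\mu/2-2/n$, which is positive for large $n$.

For the general case we use a separable reduction in the spirit of [8], [7]. Suppose that $D_vg\le0$ on $U$, that is, $|\nabla(g-x^*)|\ge\langle x^*,v\rangle$ on $U$ for all $x^*$. By Lemma 2.2, whenever $B(x,t)\subset U$,
$$\inf_{B(x,t)}(g-x^*)\le g(x)-\langle x^*,x+tv\rangle\qquad\text{for all }x^*\in X^*.\tag{6}$$
This says that the biconjugate of the restriction of $g$ to $B(x,t)$ is at most $g(x)$ at $x+tv$. So $(x+tv,g(x))$ lies in the closed convex hull of the epigraph of this restriction, and hence in the closed convex hull of a countable part of it. Therefore there is a countable set $C(x,t)\subset B(x,t)$, independent of $x^*$, such that (6) remains true with the infimum taken over $C(x,t)$.

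By a countable induction, construct a countable $\mathbb Q$-linear subspace $E$ containing $c$ and $v$ with the following property: for each $x\in E$ and each rational $t>0$ with $B(x,t)\subset U$, the set $E$ contains $C(x,t)$ and a minimizing sequence of $g$ on $B(x,t)$. Let $Y$ be the closure of $E$.

Let $y\in Y\cap U$. The minimizing sequences provide points $y_i\in E$ with $y_i\to y$ and $\limsup_i g(y_i)\le g(y)$. If $B(y,s)\subset U$ and $t\in\,]0,s[$ is rational, then $C(y_i,t)\subset Y\cap B(y,s)$ for large $i$. Letting $i\to\infty$ and then $t\to s$, we get
$$\inf_{Y\cap B(y,s)}(g-x^*)\le(g-x^*)(y)-s\langle x^*,v\rangle.$$
So the slope at $y$ of the restriction of $g-x^*$ to $Y$ is at least $\langle x^*,v\rangle$. Each element of $Y^*$ extends to $X$, hence $D_v(g|_Y)\le0$ on $Y\cap U$. In view of Lemma 4.3, this contradicts the separable case. □

Proof of (a)⇒(b) in Theorem 4.2. By (D1) we may subtract a multiple of $j$ from $f$ and assume $f(a)=f(b)$. Then $f$ attains its minimum over $[a,b]$ at some $c\in[a,b[$. If no suitable sequence exists for this $c$, there is $\varepsilon>0$ such that $D_vf(x)\le-\varepsilon$ whenever $\|x-c\|<\varepsilon$ and $|f(x)-f(c)|<\varepsilon$.

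Choose a positive $r<\min(\varepsilon,1/2,\|b-c\|)$ such that $f>f(c)-\varepsilon$ on $U(c,r)$. On this ball consider the bounded l.s.c. function
$$g:=\min\big(f+\varepsilon\langle j,\cdot-c\rangle,\ f(c)+\varepsilon/2\big).$$
Where the first term realizes the minimum, we have $|f-f(c)|<\varepsilon$, so $D_vg\le0$ by (D1) and (D2). Where the second does, $D_vg\le0$ by (D2) and (D3). Yet $g(c+tv)\ge g(c)+\varepsilon t$ for $0\le t<r$. This contradicts Proposition 5.2. □

Proof of (b)⇒(c). This step does not use dentability. With $c$ and $(x_n)$ as in (b), choose $x_n^*$ such that the slopes $R_n:=|\nabla(f-x_n^*)|(x_n)$ satisfy
$$\liminf_n\big(\langle x_n^*,v\rangle-R_n\big)\ge(f(b)-f(a))/T.$$
Then $R_n$ is finite for large $n$. Condition (V) for $f-x_n^*$, together with (S3), gives $c_n\to_f c$ and $c_n^*\in\partial f(c_n)$ with $\|c_n^*-x_n^*\|\le R_n+1/n$. Hence $\langle c_n^*,v\rangle\ge\langle x_n^*,v\rangle-R_n-1/n$, and (1) follows. □

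## 6 Necessity of the condition

As in the classical theory of rough norms [5], we start from the opposite of a support function.

**Lemma 6.1** *For a nonempty bounded set $K\subset X^*$ and all $x\in X$, $x^*\in X^*$,*
$$|\nabla(-\sigma_K-x^*)|(x)\ge\inf_{\eta>0}\ \sup_{k\in S(K,x,\eta)}\|k+x^*\|.$$

Proof. For $k\in S(K,x,t^2)$ and $\|z\|=1$ we have
$$\sigma_K(x+tz)-\sigma_K(x)+t\langle x^*,z\rangle\ge t\langle k+x^*,z\rangle-t^2.$$
Divide by $t$, take suprema over $z$ and $k$, and let $t\searrow0$. □

To obtain an intermediate subdifferential, we must enlarge the Clarke subdifferential of this function while keeping control of $D_v$. We do so by adding densely distributed peaks (compare [3]) which rise slowly in the direction $v$ and steeply in every other direction.

**Lemma 6.2** *Let $\|v\|\le1$, let $F$ be Lipschitzian on $X$ and let $0<\varepsilon\le1$. There is a uniformly continuous function $h$, with $h(0)=0$ and $0\le h\le\varepsilon$, such that $f:=F+h$ satisfies:*

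*(i) $\sup_OD_vf\le\sup_OD_vF+\varepsilon$ for each nonempty open set $O$;*

*(ii) $f^\uparrow(x,u)=\infty$ for all $x\in X$ and all $u\notin\mathbb R_+v$.*

Proof. For $n\ge1$, take a maximal $1/n$-separated subset of $X$ containing $0$, and let $Z_n$ be this set with $0$ removed. Every point of $X$ is within $3/n$ of $Z_n$. Put $\varepsilon_n:=2^{-n-1}\varepsilon$, and choose $\rho_n>0$ with $\rho_n\le\varepsilon_n/(3n)$ and $\rho_{n+1}\le\rho_n/9$.

Inductively, let $L_n$ be a Lipschitz constant of $f_n:=F+\sum_{i<n}h_i$, let $M_n:=n(L_n+1)$, and set
$$p_n(y):=M_n\,d(-y,\mathbb R_+v)+\varepsilon_n\|y\|,\qquad h_n(y):=\sum_{z\in Z_n}\frac{(\rho_n-p_n(y-z))_+^2}{\rho_n}.$$
The term indexed by $z$ vanishes outside $B(z,1/(3n))$, so near each point at most one term is nonzero. Hence $h_n$ is Lipschitzian, $0\le h_n\le\rho_n$ and $h_n(0)=0$. Let $h:=\sum_nh_n$.

(i) Fix $x$ and $z\in Z_n$. As $p_n$ is sublinear and continuous, some $k\in X^*$ satisfies $k\le p_n$ and $\langle k,x-z\rangle=p_n(x-z)$. The $C^1$ function $\varphi:=(\rho_n-\langle k,\cdot-z\rangle)_+^2/\rho_n$ majorizes the term indexed by $z$ and equals it at $x$. Moreover, $\langle\varphi'(x),v\rangle\le2p_n(-v)\le2\varepsilon_n$. By (D1) and (D2) we get $D_vf_{n+1}\le D_vf_n+2\varepsilon_n$. Thus $D_vf_n\le D_vF+\varepsilon$ for all $n$.

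Now let $x\in O$ and $R>|\nabla(f-x^*)|(x)$. For some $t>0$ with $B(x,t)\subset O$, the function $f-x^*$ satisfies the hypothesis of Lemma 2.2. By uniform convergence, so does $f_n-x^*$ for large $n$. We obtain $y\in O$ with
$$\langle x^*,v\rangle-R\le D_vf_n(y)\le\sup_OD_vF+\varepsilon.$$
Taking the supremum over $R$ and $x^*$ proves (i).

(ii) Let $d:=d(u,\mathbb R_+v)>0$. Choose $z_n\in Z_n$ with $z_n\to x$, and put $t_n:=\rho_n/(M_nd)$ and $y_n:=z_n-t_nu$. Then $p_n(y_n-z_n)\ge\rho_n$. For large $n$ we also have $\|y_n-z_n\|<1/(3n)$, so $h_n(y_n)=0$.

If $\|u'-u\|\le d/4$, then $p_n(t_n(u'-u))\le2M_nt_nd/4=\rho_n/2$, so $h_n(y_n+t_nu')\ge\rho_n/4$. Since $0\le\sum_{i>n}h_i\le\rho_n/8$, we get
$$\frac{f(y_n+t_nu')-f(y_n)}{t_n}\ge\frac{M_nd}8-L_n(\|u\|+d).$$
The right-hand side does not depend on $u'$ and tends to $\infty$. □

Proof of (d)⇒(a) in Theorem 4.2. Call a subset of $X^*$ *saturated* if it is stable under the addition of any $k$ with $\langle k,v\rangle\le0$. Define
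$$\partial f(x):=\{x^*\in\partial^\uparrow f(x):\langle x^*,v\rangle\le D_vf(x)\}$$
when $\partial^\uparrow f(x)$ is saturated, and $\partial f(x):=\partial^\uparrow f(x)$ otherwise. This subdifferential is local. It is intermediate by (D3) and satisfies (2) by (D1).

To check (V), let $R>|\nabla f|(x)$. By (3), $\partial^\uparrow f(x)$ meets $RB^*$, which settles the unsaturated case. In the saturated case it follows that $-Rj\in\partial^\uparrow f(x)$, where $\|j\|=\langle j,v\rangle=1$. As $-R\le D_vf(x)$, we have $-Rj\in\partial f(x)$. So $\partial$ is admissible.

Suppose (a) fails. Then there are $\delta\in\,]0,1]$, $M>0$ and a nonempty set $K\subset MB^*$ all of whose slices have $v$-radius greater than $4\delta$. Let $O$ be the open $\delta/(4M)$-neighborhood of the segment $[v,2v]$. Take $x\in O$, and $s\in[1,2]$ with $\|x-sv\|<\delta/(4M)$. For $\eta\le\delta/2$ and $k\in S(K,x,\eta)$ we have
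$$s\big(\sigma_K(v)-\langle k,v\rangle\big)\le\eta+2M\|x-sv\|\le\delta.$$
Given $x^*$, this slice therefore contains some $k$ with
$$\|k+x^*\|>\langle k+x^*,v\rangle+4\delta\ge\langle x^*,v\rangle+\sigma_K(v)+3\delta.$$
By Lemma 6.1, $F:=-\sigma_K$ satisfies $D_vF\le-\sigma_K(v)-3\delta$ on $O$.

Let $f$ be given by Lemma 6.2 with $\varepsilon=\delta$. By (ii), every set $\partial^\uparrow f(x)$ is saturated. By (i), all $x\in O$ and $x^*\in\partial f(x)$ then satisfy $\langle x^*,v\rangle\le-\sigma_K(v)-2\delta$. On the other hand, $f(2v)-f(v)\ge-\sigma_K(v)-\delta$. Thus (1) fails for the uniformly continuous function $f$. □

Unlike the function of Theorem 3.2, this $f$ is not locally Lipschitzian.

## 7 Classical spaces, renormings and reliability

Let us call $X$, with its given norm, a *mean value space* if every admissible subdifferential on $X$ has the mean value property in every direction. By Theorem 4.2 and Lemma 4.3, this property passes to closed subspaces.

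**Proposition 7.1** *Asplund spaces, spaces with a locally uniformly rotund norm and the spaces $\ell_1(\Gamma)$ are mean value spaces.*

Proof. Fix a unit vector $v$ and a nonempty set $K\subset MB^*$, with $M\ge1$. The Asplund case follows from $r_v\le2r_0$.

Suppose the norm is locally uniformly rotund and $\|j\|=\langle j,v\rangle=1$. If $\|z_n\|\le1$ and $\langle j,z_n\rangle\to1$, then $z_n\to v$. Therefore
$$\sup_{k\in K}q_v(k+Nj)\le\sup_{\|z\|\le1}\big(M\|z-v\|-N(1-\langle j,z\rangle)\big)\to0\qquad(N\to\infty),$$
so $r_v(K)=0$.

In $\ell_1(\Gamma)$, let $0<\varepsilon<1$ and choose a finite set $I$ with $\sum_{i\notin I}|v_i|<\varepsilon$. The projection of $K$ on $\mathbb R^I$ has slices of arbitrarily small diameter. Hence there are numbers $a_i$ and a slice $S$ of $K$ on which $|k_i-a_i|\le\varepsilon$ for $i\in I$. Put $z_i^*:=a_i-M\operatorname{sign}v_i$ for $i\in I$, and $z_i^*:=0$ otherwise. For $k\in S$,
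$$\|k-z^*\|\le M+\varepsilon,\qquad\langle k-z^*,v\rangle\ge(M-\varepsilon)(1-\varepsilon)-M\varepsilon.$$
So $r_v(S)\le2(M+1)\varepsilon$. □

**Corollary 7.2** *For a $\sigma$-finite measure $\mu$, $L_1(\mu)$ is a mean value space iff $\mu$ is purely atomic. For a compact Hausdorff space $T$, $C(T)$ is a mean value space iff $T$ is scattered.*

Proof. In the stated cases the space is isometric to some $\ell_1(\Gamma)$ or is an Asplund space [15]. Otherwise it contains an isometric copy of $L_1[0,1]$ or of $C[0,1]$, since a compact space which is not scattered maps continuously onto $[0,1]$. Theorem 3.2 applies to this subspace. □

**Corollary 7.3** *A Banach space is an Asplund space iff it is a mean value space for every equivalent norm. If it is not an Asplund space, the property fails for norms arbitrarily close to the given one.*

Proof. In view of Proposition 7.1, suppose $X$ is not an Asplund space. Take $e$ and $j$ with $\|e\|=\|j\|=\langle j,e\rangle=1$. The hyperplane $Y:=\ker j$ is not an Asplund space. So, for some $\delta\in\,]0,1]$, all slices of some nonempty bounded subset of $Y^*$ have Chebyshev radius at least $2\delta$. Extend the elements of this subset to $X$ so that they vanish at $e$, and call the resulting set $K$. The slices of $K$ restrict to slices of the original set.

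For $0<\varepsilon<1$, consider the norm $\max(\|x\|,|\langle j,x\rangle|/(1-\varepsilon))$. For this norm $v:=(1-\varepsilon)e$ is a unit vector, and the unit ball contains $v+y$ for all $y\in Y$ with $\|y\|\le\varepsilon$. Hence the corresponding function $q_v$ satisfies $q_v(k)\ge\varepsilon\|k|_Y\|$. Each slice of $K$ thus has $v$-radius at least $2\varepsilon\delta$. □

Every separable space has an equivalent locally uniformly rotund norm [5]. On a separable space with a nonseparable dual, the answer therefore depends on the norm. On $\ell_\infty$ no renorming helps. The proof adapts the classical argument showing that $\ell_\infty$ has no equivalent locally uniformly rotund norm (see [5, section II.7]).

**Proposition 7.4** *A space containing an isomorphic copy of $\ell_\infty$ is not a mean value space.*

Proof. It suffices to consider an equivalent norm $\|\cdot\|$ on $\ell_\infty$. We regard functionals $k$ as finitely additive measures, with variation $|k|$. A *cell* is a set
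$$C(x,A):=\{y:\|y\|_\infty\le1,\ y=x\text{ outside }A\},$$
where $\|x\|_\infty\le1$ and $A\subset\mathbb N$ is infinite.

For each $\gamma>0$, every cell $C(x,A)$ contains a cell on which $\|\cdot\|$ oscillates by at most $3\gamma$. Indeed, take $x'\in C(x,A)$ whose norm is within $\gamma$ of the supremum over the cell, a functional $k$ norming $x'$, and an infinite set $A'\subset A$ with $|k|(A')<\gamma$. On $C(x',A')$ we have $\|y\|\ge\langle k,y\rangle\ge\|x'\|-2\gamma$.

Inductively, choose decreasing cells $C_n=C(x_n,A_n)$ and integers $i_n\in A_n\setminus A_{n+1}$ such that the norm oscillates by at most $1/n$ on $C_n$ and the elements of $C_{n+1}$ vanish at $i_n$. By pointwise compactness the cells have a common point $x$. Put $I_n:=\{i_m:m\ge n\}$. If $\xi$ is supported in $I_n$ and $\|\xi\|_\infty\le1$, then $x+\xi\in C_n$, so $\|x+\xi\|\le\|x\|+1/n$. It follows that $x\ne0$ and that, for $v:=x/\|x\|$ and every $k$,
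$$\|x\|\,q_v(k)\ge N(k):=\lim_n|k|(I_n).$$

Let $K$ consist of the limits along the free ultrafilters containing $I_1$. Every infinite set belongs to two distinct free ultrafilters, so each slice of $K$ contains two distinct elements $k,k'$. They satisfy $N(k-k')=2$. Since $N$ is a seminorm, the slice has $v$-radius at least $1/\|x\|$. □

We close with the converse of [17, Lemma 3.3]. Recall that $\partial$ is *reliable* if, whenever $f$ is l.s.c., $g$ is convex and Lipschitzian, $x\in\operatorname{dom}f$ minimizes $f+g$ and $\varepsilon>0$, one has
$$0\in\partial f(u)+\partial g(u')+\varepsilon B^*$$
for some $u,u'\in B(x,\varepsilon)$ with $|f(u)-f(x)|<\varepsilon$.

**Proposition 7.5** *Every admissible subdifferential on $X$ is reliable iff $X$ is an Asplund space. On every other space there is an admissible and intermediate subdifferential which is not reliable.*

Proof. On an Asplund space $\partial^-$ is reliable [7]. If $u^*\in\partial^-f(u)$, then (V) for $f-u^*$ and (S3) give $u_n\to_f u$ and $u_n^*\in\partial f(u_n)$ with $u_n^*\to u^*$. Together with (S1), this shows that every admissible $\partial$ is reliable.

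If $X$ is not an Asplund space, take $e,j,\delta,K$ as in the proof of Corollary 7.3, and keep the original norm. Lemma 6.1 gives $D_0(-\sigma_K)\le-2\delta$. Lemma 6.2, with $v=0$ and $\varepsilon=\delta$, yields $f_0=-\sigma_K+h$ with the following two properties. Every linear perturbation of $f_0$ has slope at least $\delta$ everywhere, and each $\partial^\uparrow f_0(x)$ is either empty or equal to $X^*$.

If $f-f_0-k$ is constant near $x$ for some (necessarily unique) $k\in X^*$, set
$$\partial f(x):=\{x^*\in\partial^\uparrow f(x):|\langle x^*-k,e\rangle|\ge\delta\}.$$
Otherwise set $\partial f(x):=\partial^\uparrow f(x)$. This subdifferential is local and satisfies (S3). In the first case $\partial^-f(x)$ is empty, so $\partial$ is intermediate. In that case, if $R>|\nabla f|(x)$, then $R>\delta$ and $\partial^\uparrow f(x)=X^*$ by (3), so one of $\pm Rj$ belongs to $\partial f(x)$. Thus (V) holds and $\partial$ is admissible.

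The sum $f_0+\sigma_K=h$ attains its minimum at $0$. All subgradients of $\sigma_K$ vanish at $e$, while all subgradients $x^*$ of $f_0$ satisfy $|\langle x^*,e\rangle|\ge\delta$. So $\partial$ is not reliable. □
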